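# On risk constraints that increase the default probability in non-concave optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which risk constraints never make a surplus-driven company in a complete market more likely to default than it would be without regulation. We answer this for all monotone law-invariant constraints that are closed under convergence in distribution and determined by bounded positions. Such a constraint either forbids default, or induces the same optimal wealth as a Value-at-Risk constraint at the debt level, or increases the default probability of some company in some Black–Scholes market. Among the positively homogeneous solvency tests in this class, only Value-at-Risk is harmless. For every lower semicontinuous law-invariant coherent risk measure, we construct a market and a company whose default probability rises from almost zero to almost the highest level that the measure tolerates. For Average Value-at-Risk, we determine the exact worst-case increase in the probability of zero wealth, over all markets, for power utilities and for bounded utilities.

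**Keywords:** Value-at-Risk, Expected Shortfall, Average Value-at-Risk, Non-concave optimization, Default probability

## 1 Introduction

Risk-based regulation is often modeled as a constraint in an expected utility problem. For a concave objective, Basak and Shapiro [1] solve this problem under Value-at-Risk (VaR) and under a limit on expected losses, and Wei [15] treats weighted VaR. They find that a constraint may deepen the losses in the worst states. Under limited liability, only the surplus over the debt matters to the company, and the objective is no longer concave. The unregulated company then ends with zero wealth in bad states [2, 13]. VaR constraints in such models are studied in [4, 12].

Chen, Stadje and Zhang [3] solve the surplus problem under four constraints: VaR, Expected Shortfall (ESP), Expected Discounted Shortfall and Average Value-at-Risk (AVaR). For thresholds below a tangent point determined by the utility and the debt, all four lead to the same optimal wealth. The authors conclude that the constraints shrink the set of zero wealth without removing it, and they ask for a better substitute risk measure. The AVaR case is developed further in [16].

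This work shows how little room there is for a substitute. We impose one requirement on a constraint: it should never make default more likely than no regulation at all. If it does so for some company, we say that it *backfires*.

It is known that particular rules can backfire. Koehn and Santomero [10] and Rochet [14] show this for capital ratios in mean-variance models. The closest result is due to Li, Lyu and Wei [11], who find in a non-concave managerial model that a VaR floor above the tangent point can increase the bankruptcy probability. To our knowledge, the constraints that never backfire have not been identified, and no sharp bound on the increase under AVaR is available.

Our main result (Proposition 3) covers every monotone law-invariant constraint satisfying two regularity conditions, with no convexity assumed. Unless it forbids default outright, such a constraint never backfires if and only if it lies between a VaR constraint at the debt level and the matching ESP constraint of [3]. All constraints in this range induce the same optimal wealth. Thus *a substitute that permits default either changes nothing or makes some company riskier than it would be unregulated*. That company can be found in a Black–Scholes market. If other markets are allowed, it can be chosen arbitrarily well capitalized.

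It follows that VaR is the only positively homogeneous solvency test in this class that never backfires (Corollary 1). He and Peng [7] characterize VaR through the axiom of surplus invariance, which AVaR violates [9]. We use the behavior of the company in place of that axiom. For coherent risk measures, the damage in the worst market is as large as it can be (Proposition 4).

We then quantify the effect for AVaR. In every market with an atomless state price density, each AVaR constraint enlarges the set of zero wealth for some well-capitalized company (Proposition 5). The reduction stated in [3] and [16] therefore needs a restriction. Proposition 6 gives the exact worst case for each power utility and each bounded utility.

The proofs use the quantile formulation [8] and the optimality of digital payoffs in quantile hedging [5]. Since a general constraint admits no explicit solution, we probe it with two kinds of companies. The first is almost satiated once its debt is paid and invests at a high Sharpe ratio. It reveals which total losses the constraint permits. The second has a capped linear utility and invests at a low Sharpe ratio. It reveals the largest expected shortfall that the constraint permits.

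Section 2 sets up the model and Section 3 recalls the known solutions. Section 4 contains the classification, Section 5 the bounds for AVaR, and Section 6 concludes. The proofs are in the appendices.

## 2 The model

### 2.1 The financial market

As in [3], the market is complete, and the state price density $\xi>0$ is integrable and atomless. We write $\xi=\eta(V)$, where $V$ is uniform on $(0,1)$ and $\eta$ is positive, integrable and strictly decreasing. We call any such $\eta$ a *market* and put $H(t)=\int_t^1\eta$. Integrals without limits are over $(0,1)$.

Multiplying $\eta$ and the initial wealth by the same constant changes nothing. The *Black–Scholes markets* are therefore
$$\eta_\theta(t)=\exp\big(-\theta\Phi^{-1}(t)-\theta^2/2\big),\qquad\theta>0,$$
where $\theta$ is the Sharpe ratio over the horizon.

Let $\mathcal G$ be the set of non-decreasing right-continuous functions $G:(0,1)\to[0,\infty)$. These are the quantile functions of terminal wealth, and we call them *positions*. By the Hardy–Littlewood inequality, the cheapest wealth with quantile function $G$ is $G(V)$, at price $\int\eta G$. Convergence of positions means convergence almost everywhere, which is convergence in distribution.

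### 2.2 The model setup with a general regulatory constraint

The debt level $D>0$ is fixed throughout. The probabilities of default and of zero wealth are
$$d(G)=|\{G<D\}|,\qquad z(G)=|\{G=0\}|.$$

A *company* consists of an initial wealth $x_0>0$ and a utility $U$. The utility is continuous on $[0,\infty)$ with $U(0)=0$, strictly increasing, strictly concave, and continuously differentiable on $(0,\infty)$. It satisfies the Inada conditions and has asymptotic elasticity below one. We set $u(x)=U((x-D)^+)$ and $I=(U')^{-1}$. A *power utility* is $U(x)=x^{1-\gamma}/(1-\gamma)$ with $0<\gamma<1$.

We assume that $\eta I(\lambda\eta)$ and $U(I(\lambda\eta))$ are integrable for all $\lambda>0$. This holds if $U$ is bounded, if $\eta$ is bounded away from zero, and for power utilities in Black–Scholes markets.

**Definition 1.** A *regulation* is a non-empty set $\mathcal A\subset\mathcal G$ with the following properties.

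- (R1) If $G\in\mathcal A$, $F\in\mathcal G$ and $F\ge G$, then $F\in\mathcal A$.
- (R2) If $G_n\in\mathcal A$ and $G_n\to G\in\mathcal G$, then $G\in\mathcal A$.
- (R3) Every element of $\mathcal A$ is a limit of bounded elements of $\mathcal A$.

Examples are the constraints
$$\text{VaR: }\ \mathbb P(X<L)\le\alpha,\qquad \text{ESP: }\ \mathbb E[(L-X)^+]\le\epsilon,\qquad \text{AVaR: }\ \frac1\alpha\int_0^\alpha G\ge K,$$
as well as their finite unions and intersections. Expected Discounted Shortfall depends on $\xi$ and is not a regulation in this sense.

**Problem $\mathcal A$.**
$$\max_{G\in\mathcal A}\int u(G)\qquad\text{subject to}\qquad\int\eta G\le x_0.$$

A position satisfying the budget constraint is *affordable*. Whenever Problem $\mathcal A$ is feasible, it has a solution (Lemma A.1). The *benchmark problem* is the case $\mathcal A=\mathcal G$. We denote its solution by $G_B$ and put $d_B=d(G_B)$.

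**Definition 2.** A regulation *backfires* for a company in a market if Problem $\mathcal A$ is feasible and every solution $G$ satisfies $d(G)>d_B$.

## 3 Review of the benchmark solution and the equivalence

Let $\widehat D>D$ be the tangent point of $u$ and let $c$ be the slope there, so that $c=u'(\widehat D)=u(\widehat D)/\widehat D$. Define
$$J(s)=D+I(cs),\qquad s>0.$$
Then $J$ is decreasing and $J(1)=\widehat D$. For a power utility,
$$\kappa:=\frac{1-\gamma}{\gamma},\qquad \widehat D=\frac D\gamma,\qquad c=(\kappa D)^{-\gamma},\qquad J(s)=D+\kappa Ds^{-1/\gamma}.\tag{1}$$

**Proposition 1** ([2, 13]; see [3, Section 3.1]). *The benchmark problem has the unique solution*
$$G_B=\big(D+I(\lambda\eta)\big)\mathbf 1_{\{\lambda\eta\le c\}},$$
*where $\lambda>0$ is determined by $\int\eta G_B=x_0$.*

Thus $G_B$ is either zero or at least $\widehat D$, and $z(G_B)=d_B$. The price of this payoff decreases in $\lambda$. Comparing with $\lambda=c/\eta(t)$ gives, for $0<t<1$,
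$$\Pi(t):=\int_t^1\eta\,J\big(\eta/\eta(t)\big)<x_0\quad\Longrightarrow\quad d_B\le t.\tag{2}$$

For $0\le\alpha\le1$, the VaR constraint at the debt level and its matching ESP constraint are
$$\mathcal V_\alpha=\{G:d(G)\le\alpha\}=\{G:G\ge D\mathbf 1_{[\alpha,1)}\},\qquad \mathcal E_\alpha=\Big\{G:\int(D-G)^+\le\alpha D\Big\}.$$
The set $\mathcal V_0$ forbids default, and $\mathcal V_1=\mathcal G$ is no restriction. The next statement is the equivalence of [3] for $L=D$, extended to the sets in between. A short proof is in Appendix A.

**Proposition 2.** *Let $\mathcal A$ be a regulation with $\mathcal V_\alpha\subset\mathcal A\subset\mathcal E_\alpha$. For every market and company, Problems $\mathcal A$ and $\mathcal V_\alpha$ have the same solutions. Each solution satisfies $z(G)=d(G)\le d_B$.*

## 4 The constraints that never backfire

Our main result is a converse of Proposition 2. The proofs for this section are in Appendix B.

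**Proposition 3.** *For a regulation $\mathcal A$, exactly one of the following holds.*

i) *Either $\mathcal A\subset\mathcal V_0$, or $\mathcal V_\alpha\subset\mathcal A\subset\mathcal E_\alpha$ for some $\alpha\in(0,1]$.*

ii) *$\mathcal A$ backfires in some Black–Scholes market for some company with a bounded utility.*

*In case i), every solution satisfies $d(G)\le d_B$, for all markets and companies. In case ii), for every $C>0$, the regulation also backfires for a company with $x_0>C\,\mathbb E[\xi]$, in a market that need not be Black–Scholes.*

**Remark 1.**

i) In case i), the debt holders receive either everything or nothing. Hence a regulation that induces even one company to leave a partial recovery in default must backfire for some company. Within Definition 1, the all-or-nothing default found in [3] is the price of never doing harm.

ii) Of the law-invariant constraints in [3], only VaR and ESP with $L=D$ belong to case i). Here we take $0<\alpha<1$, $0<\epsilon<L$ and $K>0$. Indeed, a regulation in case i) that permits default contains, along with any $G$, the position $D\mathbf 1_{[e,1)}$ with $e=\int(D-G)^+/D$. This fails for $G=L\mathbf 1_{[\alpha,1)}$ under VaR with $L\ne D$, and for $G=L\mathbf 1_{[\epsilon/L,1)}$ under ESP with $L\neq D$. Under AVaR, it fails for $G=\frac{K\alpha}{\alpha-a}\mathbf 1_{[a,1)}$ with $a$ close to $\alpha$.

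iii) Surplus invariance does not prevent backfiring, as ESP with $L<D$ shows.

iv) The last claim of Proposition 3 shows that the classification is unchanged if only well-capitalized companies are considered.

A solvency test usually has the form $\rho(X-D)\le0$ with a positively homogeneous risk measure $\rho$. Accordingly, we call a regulation *conic* if $G\in\mathcal A$, $k>0$ and $D+k(G-D)\ge0$ imply $D+k(G-D)\in\mathcal A$.

**Corollary 1.** *A conic regulation either equals $\mathcal V_\alpha$ for some $\alpha\in[0,1]$, or backfires in some Black–Scholes market for some company with a power utility.*

For coherent risk measures we can bound the increase from below. Conditions (R2) and (R3) are not needed here, so expectiles and all spectral risk measures are covered.

**Proposition 4.** *Let $\rho:L^1\to(-\infty,\infty]$ be a lower semicontinuous, law-invariant coherent risk measure with $\rho(0)=0$. Suppose that*
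$$\bar a:=\sup\{\mathbb P(Y<0):Y\text{ bounded},\ \rho(Y)\le0\}>0.$$
*For every $\varepsilon>0$ there are a market, bounded and bounded away from zero, and a company with a power utility such that:*

i) *$d_B\le\varepsilon$;*

ii) *some affordable wealth $X\ge0$ satisfies $\rho(X-D)\le0$, and every such wealth has $\mathbb P(X<D)\ge\bar a-\varepsilon$.*

For AVaR at level $\alpha$ we have $\bar a=\alpha$. For a spectral risk measure with a strictly positive spectrum, $\bar a=1$. The company in the proof is slightly underfunded. Left alone, it would accept a very small default risk, but it can pass the test only by gambling.

## 5 Sharp bounds under an AVaR constraint

Fix $0<\alpha<1$ and $K>0$, and let
$$\mathcal T=\Big\{G\in\mathcal G:\int_0^\alpha G\ge K\alpha\Big\}.$$
Following [3], we now measure the outcome by the probability $z(G)$ of zero wealth. Every $G\in\mathcal T$ has $z(G)<\alpha$. If $K\ge D$, then $z(G)=d(G)$ for every solution, by Lemma A.2. The proofs for this section are in Appendix C.

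First, AVaR can backfire in any given market.

**Proposition 5.** *In every market and for every $C>0$, there is a company with a bounded utility and $x_0>C$ such that Problem $\mathcal T$ is feasible and every solution satisfies $z(G)>d_B$.*

The reason is that AVaR weights all tail states equally, although their prices differ. The company can raise its tail average by giving up expensive tail states and buying cheaper ones.

Next we fix the utility and look for the worst market. For $0<a<\alpha$, define
$$\Delta(a)=\frac1{\widehat D}\left[K\alpha-(\alpha-a)\,J\Big(\frac{\alpha-a}{1-a}\Big)\right].$$

**Proposition 6.** *Fix a utility $U$.*

i) *Suppose $\Delta(a)>0$. For every $\varepsilon>0$, there are a market and an initial wealth for which the solution of Problem $\mathcal T$ has $z(G)=a$, while $d_B\le(a-\Delta(a))^++\varepsilon$.*

ii) *For a power utility this is optimal. In any market, a solution with $z(G)=a>d_B$ satisfies $d_B>a-\Delta(a)$. If also $K\le D$, then $x_0<D\,\mathbb E[\xi]$.*

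iii) *In any market, a solution with $z(G)>d_B$ satisfies*
$$\alpha(1-K/\widehat D)<d_B<z(G)<\alpha.$$
*For a bounded utility this is optimal. For every $\varepsilon>0$, some market and initial wealth give $d_B\le\alpha(1-K/\widehat D)^++\varepsilon$ and $z(G)\ge\alpha-\varepsilon$.*

**Remark 2.**

i) For a power utility, the supremum of $(z(G)-d_B)^+$ over all markets and initial wealths is exactly $\sup_{0<a<\alpha}\min\{a,\Delta(a)^+\}$. For a bounded utility, the supremum of $z(G)/d_B$ is $\widehat D/(\widehat D-K)$ if $K<\widehat D$, and is infinite otherwise.

ii) For a power utility and $K\le D$, formula (1) gives $\widehat D\Delta(a)<D[a-\kappa(1-a)]$. This is negative if $\gamma\le1-\alpha$. In that range, the set of zero wealth is never enlarged in any market. This includes the numerical example of [3].

iii) An enlargement requires $G(\alpha)>\widehat D$, by Step 1 in the proof of part ii), which works for every utility. It therefore occurs outside the range in which [3] finds AVaR equivalent to VaR.

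**Numerical illustration.** Let $\alpha=1\%$. For $\gamma=1/2$ we have $J(s)=D(1+s^{-2})$. Then $\Delta$ takes a positive value if and only if $K>D(1+\alpha^{-2})=10001\,D$, so this company is safe at any realistic threshold.

Now take $U(x)=\sqrt x/(1+\sqrt x)$ and $K=D=144$. Then $\widehat D=160$ and $c=1/200$. The solvency test can raise the default probability from almost $0.1\%$ to almost $1\%$, and the factor $10$ is sharp. The markets approaching this bound are close to two-state markets and far from lognormal.

## 6 Conclusion

We have classified the regular law-invariant constraints that never increase the default probability of a surplus-driven company. Apart from those that forbid default, they are the constraints between VaR and ESP at the debt level, and they all induce the same optimal wealth. For AVaR, we have found the exact worst case under power utilities and bounded utilities.

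These are worst-case statements for complete markets and a constant debt. Except in Proposition 5, the market depends on the constraint. A regulator may still prefer another rule because it improves recoveries or works well for most companies. To obtain different behavior without ever increasing default risk, however, one has to forbid default or leave the class of Definition 1, for instance by using market prices.

## Appendix A Compactness and approximation

An affordable position satisfies $G(t)\le x_0/H(t)$. By Helly's theorem and Fatou's lemma, every sequence of affordable positions has a subsequence with an affordable limit. Moreover, $G_n\to G$ implies
$$d(G)\le\liminf d(G_n)\le\limsup d(G_n)\le|\{G\le D\}|.\tag{3}$$

**Lemma A.1.** *If Problem $\mathcal A$ is feasible, it has a solution. Every solution has price $x_0$. If $G_B\in\mathcal A$, then $G_B$ is the only solution.*

*Proof.* For all $x\ge0$ and $y>0$ we have $u(x)\le U(I(y))+yx$. Hence, for affordable $G$, measurable $E$ and any $\lambda>0$,
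$$\int_Eu(G)\le\int_EU(I(\lambda\eta))+\lambda x_0.$$
The functions $u(G)$ are therefore uniformly integrable. A convergent maximizing sequence and (R2) give a solution.

If a solution had price below $x_0$, adding $2D\mathbf 1_{[1-\delta,1)}$ for small $\delta$ would improve it. The last claim follows from Proposition 1. ∎

For $G\in\mathcal G$, let $d=d(G)$ and $e=\int(D-G)^+/D\le d$. Define
$$G^\sharp=D\mathbf 1_{[e,d)}+G\mathbf 1_{[d,1)}.$$
Then $u(G^\sharp)=u(G)$, $\int_0^dG^\sharp=\int_0^dG$ and $z(G^\sharp)=d(G^\sharp)=e$.

**Lemma A.2.** *If $G$ has a finite price and $z(G)<d(G)$, then $G^\sharp$ is strictly cheaper than $G$. Consequently, a solution of Problem $\mathcal T$ with $d(G)\le\alpha$ satisfies $z(G)=d(G)$.*

*Proof.* Here $0<e<d$. The difference $G^\sharp-G$ is non-positive on $(0,e)$, positive on $(e,d)$, and has integral zero. Thus
$$\int\eta(G^\sharp-G)=\int_0^d(\eta-\eta(e))(G^\sharp-G)<0.$$
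If $G$ solves Problem $\mathcal T$ and $d\le\alpha$, then $G^\sharp\in\mathcal T$ would be a solution with price below $x_0$. This contradicts Lemma A.1. ∎

*Proof of Proposition 2.* If $G\in\mathcal A$ is affordable, then $G^\sharp\in\mathcal V_\alpha\subset\mathcal A$ is affordable and has the same utility. The two problems therefore have the same value.

If $G$ solves Problem $\mathcal A$, so does $G^\sharp$. Lemmas A.1 and A.2 then give $z(G)=d(G)$, so $G=G^\sharp\in\mathcal V_\alpha$. Finally, if $d_B\le\alpha$, then $G=G_B$. Otherwise $d(G)\le\alpha<d_B$. ∎

We use piecewise linear functions as limits of utilities. Let $U_0$ be bounded, Lipschitz, concave and non-decreasing, with $U_0(0)=0$. Its *smoothings*
$$U_n(x)=n\int_0^{1/n}\big[U_0(x+v)-U_0(v)\big]\,dv+\frac1n\frac{\sqrt x}{1+\sqrt x}$$
are bounded utilities in the sense of Section 2.2 and converge uniformly to $U_0$. We write $u_0(x)=U_0((x-D)^+)$.

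**Lemma A.3.** *Let markets $\eta_n$ converge almost everywhere and in $L^1$ to $\eta_0$, which is a market or the constant $1$. Let $x_n\to x_0$, and let $U_n$ be the smoothings of $U_0$. Denote by $d_B^n$ the benchmark default probability for $(\eta_n,U_n,x_n)$.*

i) *Let $G_n$ solve Problem $\mathcal A$ for $(\eta_n,U_n,x_n)$. Suppose that $F_n\in\mathcal A$, $\int\eta_nF_n\le x_n$ and $F_n\to F$. Then every subsequence of $(G_n)$ has a further subsequence converging to some $G\in\mathcal A$ with*
$$\int\eta_0G\le x_0,\qquad\int u_0(G)\ge\int u_0(F).$$

ii) *If $U_0(x)=x\wedge(M-D)$ with $M>D$, and $x_0=M\int_q^1\eta_0$ with $0<q<1$, then $\limsup d_B^n\le q$.*

*Proof.* i) Since $G_n(t)\le x_n/\int_t^1\eta_n$, Helly's theorem applies. The limit lies in $\mathcal A$ by (R2). The first inequality follows from Fatou's lemma. The second follows from the optimality of $G_n$ and bounded convergence.

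ii) Apply i) with $\mathcal A=\mathcal G$ and $F_n=M\mathbf 1_{[q_n,1)}$, where $q_n\to q$ is chosen so that the price is $x_n$. For almost every $t$, the value $F(t)=M\mathbf 1_{[q,1)}(t)$ maximizes
$$x\mapsto u_0(x)-\Big(1-\frac DM\Big)\frac{\eta_0(t)}{\eta_0(q)}\,x,$$
and every maximizer is $0$ or $M$. The two inequalities in i) force any limit $G$ to be a pointwise maximizer too. So $G$ takes only the values $0$ and $M$. As $\int u_0(G)\ge(M-D)(1-q)$, it equals $M$ on $(q,1)$. Now use (3). ∎

**Lemma A.4.** *Suppose that $0<t<1$ and $DH(t)<x_0<DH(0)$. Then $d_B\le t$ for some bounded utility. If the market is Black–Scholes or bounded away from zero, then $d_B\le t$ also for all power utilities with $\gamma$ close to $1$.*

*Proof.* Choose $q\in(0,t)$ with $DH(q)<x_0$, and set $M=x_0/H(q)>D$. Lemma A.3 ii) with $\eta_n=\eta$ gives the first claim. For a power utility, (1) gives
$$\Pi(t)=DH(t)+\kappa D\,\eta(t)^{1/\gamma}\int_t^1\eta^{-\kappa}.$$
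This tends to $DH(t)$ as $\gamma\uparrow1$, so (2) applies. ∎

## Appendix B Proofs for Section 4

### B.1 A high Sharpe ratio

**Lemma B.1.** *Suppose that $M\mathbf 1_{[a,1)}\in\mathcal A$ and $D\mathbf 1_{[a,1)}\notin\mathcal A$ for some $0<a<1$ and $M>D$. Then $\mathcal A$ backfires in some Black–Scholes market, both for a company with a bounded utility and for one with a power utility.*

*Proof.* By (R2), there is $q\in(0,a)$ with $D\mathbf 1_{[q,1)}\notin\mathcal A$. Fix $v\in(q,a)$. In the market $\eta_\theta$,
$$\frac{H(q)}{H(a)}\ge(v-q)\frac{\eta_\theta(v)}{\eta_\theta(a)}\longrightarrow\infty\qquad(\theta\to\infty).$$
Choose $\theta$ so large that $x_0:=DH(q)\ge MH(a)$. Then Problem $\mathcal A$ is feasible.

We claim that for some $t\in(q,1)$, every affordable $G\in\mathcal A$ has $d(G)>t$. Otherwise there are $t_n\downarrow q$ and affordable $G_n\in\mathcal A$ with $G_n\ge D\mathbf 1_{[t_n,1)}$. Then
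$$\int\eta_\theta\,\big|G_n-D\mathbf 1_{[t_n,1)}\big|\le D\big(H(q)-H(t_n)\big)\to0.$$
A subsequence converges to $D\mathbf 1_{[q,1)}$, which contradicts (R2).

Since $DH(t)<x_0<DH(0)$, Lemma A.4 provides utilities of both types with $d_B\le t$. ∎

### B.2 A low Sharpe ratio

For $M>D$, put
$$f(x)=(D-x)^+-(x-M)^+,\qquad m(M)=\sup_{G\in\mathcal A}\int f(G).$$

**Lemma B.2.** *Suppose that $0\notin\mathcal A$ and that ii) of Proposition 3 fails. If $m(M)>0$, then $a:=m(M)/D$ lies in $(0,1)$ and $M\mathbf 1_{[a,1)}\in\mathcal A$.*

*Proof.* Write $m=m(M)$.

**Step 1: Choosing a maximizer.** A position with $\int f(G)\ge0$ satisfies $\int G\le M+D$. Since $f$ is continuous and bounded above, $\int f(G)$ is upper semicontinuous in $G$. By Helly's theorem and (R2), the set $\mathcal S\subset\mathcal A$ of maximizers is non-empty and sequentially compact.

By (3), we can choose $G^*\in\mathcal S$ with the smallest default probability $b=d(G^*)$. We have $b>0$ because $m>0$. Replacing $G^*$ by $G^*\vee M$ on $[b,1)$ changes neither $f(G^*)$ nor $b$, and preserves acceptability. After this replacement, $G^*+f(G^*)$ equals $D$ on $(0,b)$ and $M$ on $[b,1)$. Therefore
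$$x_0:=\int G^*=Db+M(1-b)-m\in(0,M).$$
Define $q\in(0,1)$ by
$$q:=1-\frac{x_0}M=b-\frac{Db-m}M.\tag{4}$$

**Step 2: The test companies.** Let $\theta_n\downarrow0$ with $\theta_n\le1$, and set $x_n=\int\eta_{\theta_n}G^*$. We have $\eta_{\theta_n}\le1+e^{-\Phi^{-1}}$. Also, $G^*$ is integrable and bounded on $(0,1/2)$. Dominated convergence gives $\eta_{\theta_n}\to1$ in $L^1$ and $x_n\to x_0$.

Let $U_n$ be the smoothings of $U_0(x)=x\wedge(M-D)$. Problem $\mathcal A$ is feasible for $(\eta_{\theta_n},U_n,x_n)$, because $G^*$ is affordable. By assumption, it has a solution $G_n$ with $d(G_n)\le d_B^n$.

**Step 3: Passing to the limit.** Apply Lemma A.3 i) with $F_n=G^*$. A subsequence of $(G_n)$ converges to some $G\in\mathcal A$ with $\int G\le\int G^*$ and $\int u_0(G)\ge\int u_0(G^*)$. Since
$$f(x)=u_0(x)-x+D,$$
we obtain $\int f(G)\ge m$, that is, $G\in\mathcal S$. The minimality of $b$, (3) and Lemma A.3 ii) now give
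$$b\le d(G)\le\limsup d_B^n\le q.$$
By (4), this means $m\ge Db$. On the other hand, $m=\int f(G^*)\le Db$, with equality only if $G^*=M\mathbf 1_{[b,1)}$. Hence $b=m/D$ and $M\mathbf 1_{[b,1)}\in\mathcal A$. Finally, $b<1$ because $0\notin\mathcal A$. ∎

### B.3 Adding capital

**Lemma B.3.** *Suppose that $\mathcal A$ backfires for $(U,x_0)$ in the market $\eta$, with $U$ bounded. For every $C>0$, it backfires for a company with initial wealth $x_0+C$ in some market $\tilde\eta\le\eta$.*

*Proof.* The idea is to make the company spend the extra capital on a small set of very cheap states. Put $t_n=1-1/n$ and $\sigma_n=\eta(t_n)/n$. Let $\eta_n=\eta$ on $(0,t_n)$ and $\eta_n=\eta/n^2$ on $[t_n,1)$. Then $\eta_n\ge n\sigma_n$ on the first interval and $\eta_n\le\sigma_n/n$ on the second.

Define $N_n$ by $(D+N_n)\int_{t_n}^1\eta_n=C$. We only consider $n$ so large that $N_n\ge D$. Let $U_n$ be the sum of $U$ and a smoothing within uniform distance $1/n$ of $x\mapsto\sigma_n(x\wedge N_n)$. Write $w_n(x)=\sigma_n((x-D)^+\wedge N_n)$.

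Let $G^*$ solve the original problem. Raising $G^*$ to at least $D+N_n$ on $[t_n,1)$ gives a feasible position for $(\eta_n,U_n,x_0+C)$. Let $G_n$ be any solution of this new problem, and put $y_n=\int_0^{t_n}\eta G_n$. Then
$$\int_0^{t_n}w_n(G_n)\le\frac{x_0+C}{n}.$$
Moreover, $w_n(D+N_n)-w_n(x)\ge\frac12\sigma_n(D+N_n-x)^+$ for all $x\ge0$. Since $G_n$ spends at most $x_0+C-y_n$ on $[t_n,1)$,
$$\int_{t_n}^1\big[w_n(D+N_n)-w_n(G_n)\big]\ge\frac n2\int_{t_n}^1\eta_n(D+N_n-G_n)^+\ge\frac n2(y_n-x_0)^+.$$
Comparing $G_n$ with the raised position yields
$$\int u(G_n)\ge\int u(G^*)+\frac n2(y_n-x_0)^+-o(1).$$
As $u$ is bounded, $\limsup y_n\le x_0$. By Helly's theorem, Fatou's lemma and (R2), every subsequence of $(G_n)$ has a further subsequence converging to a solution of the original problem.

The same argument with $\mathcal A=\mathcal G$ shows that the new benchmarks converge to $G_B$. By (3), their default probabilities satisfy $\limsup d_B^n\le d_B$.

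If $\mathcal A$ backfired for none of the new companies, we could choose $G_n$ with $d(G_n)\le d_B^n$. A limit point would then solve the original problem with $d(G)\le d_B$, a contradiction. ∎

### B.4 Proofs of Proposition 3 and Corollary 1

*Proof of Proposition 3.* In case i), every solution has $d(G)\le d_B$. This is trivial if $\mathcal A\subset\mathcal V_0$ and follows from Proposition 2 otherwise. So i) and ii) exclude each other.

Suppose that ii) fails. If $0\in\mathcal A$, then $\mathcal A=\mathcal V_1$ and we are done. Otherwise, set
$$\alpha=\sup_{M>D}m(M)^+/D\in[0,1].$$
Every $G\in\mathcal A$ with $G\le M$ satisfies $\int(D-G)^+=\int f(G)\le\alpha D$. By (R3) and bounded convergence, $\mathcal A\subset\mathcal E_\alpha$.

If $\alpha=0$, this says $\mathcal A\subset\mathcal V_0$. If $\alpha>0$, Lemmas B.2 and B.1 show that $D\mathbf 1_{[m(M)/D,\,1)}\in\mathcal A$ whenever $m(M)>0$. By (R2), $D\mathbf 1_{[\alpha,1)}\in\mathcal A$. By (R1), $\mathcal V_\alpha\subset\mathcal A$. Thus i) holds.

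The last claim follows from Lemma B.3, since $\int\tilde\eta\le\int\eta_\theta=1$. ∎

*Proof of Corollary 1.* Suppose that $\mathcal A$ backfires for no power utility in any Black–Scholes market. Let $\alpha=\sup_{G\in\mathcal A}d(G)$, so that $\mathcal A\subset\mathcal V_\alpha$.

If $\alpha=0$, letting $k\downarrow0$ in the definition of a conic regulation shows that the constant $D$ is acceptable. Hence $\mathcal A=\mathcal V_0$.

Otherwise, let $0<a<\alpha$. By (R3) and (3), some bounded $G\in\mathcal A$ has $G(a)<D$. By (R1), the set $\mathcal A$ contains a position equal to $G(a)$ on $(0,a)$ and to a constant above $D$ on $[a,1)$. Scaling with $k=D/(D-G(a))$ gives $M\mathbf 1_{[a,1)}\in\mathcal A$ for some $M>D$. Lemma B.1 yields $D\mathbf 1_{[a,1)}\in\mathcal A$. Letting $a\uparrow\alpha$ gives $\mathcal V_\alpha\subset\mathcal A$. ∎

### B.5 Proof of Proposition 4

We use the standard fact that conditioning does not increase $\rho$ (compare [6, Section 4.5]). For the finite partitions needed here, it follows by averaging conditionally independent copies of a position. The averages converge in $L^1$ to the conditional expectation, and $\rho$ is convex, law-invariant and lower semicontinuous. In particular, $\rho(Y)\le0$ implies $\mathbb E[Y]\ge0$.

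Fix $0<a<\bar a$ and $0<\delta<1/2$. By monotonicity and homogeneity,
$$\rho\big(-\mathbf 1_{\{V<a\}}+k\mathbf 1_{\{V\ge a\}}\big)\le0$$
for some $k$. Take the smallest such $k$. It satisfies $k(1-a)\ge a$.

Define $\pi$ by $(1-\pi)(1+k)=1-\delta$, so that $a<\pi<1$. Let $\eta_0=\pi/a$ on $(0,a)$ and $\eta_0=(1-\pi)/(1-a)$ on $[a,1)$. With $\bar t=\int t\,\eta_0(t)\,dt$, set
$$\eta(t)=\eta_0(t)\big(1+\delta^2(\bar t-t)\big),\qquad x_0=(1-\delta)(1+\delta^2)D.$$
Then $\eta$ is a market with $\int\eta=1$ and $|\eta/\eta_0-1|\le\delta^2$. The position $(1+k)D\mathbf 1_{[a,1)}$ passes the test and is affordable.

Let $G$ be the quantile function of any affordable wealth that passes the test. Then
$$\int\eta_0G\le\frac{x_0}{1-\delta^2}=\frac{1+\delta^2}{1+\delta}D<D.\tag{5}$$
Let $g_1\le g_2$ be the averages of $G$ over $(0,a)$ and $[a,1)$. By (5), $g_1<D$. The two-valued position $(g_1,g_2)$ also passes the test, so the minimality of $k$ gives $g_2-D\ge k(D-g_1)$. Hence
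$$\int\eta_0G=\pi g_1+(1-\pi)g_2\ge(1-\delta)D+\delta g_1.$$
Together with (5), this yields $g_1\le2\delta D$. By Markov's inequality, $d(G)\ge a(1-2\delta)$.

Finally, $\eta$ is decreasing with mean one, so $DH(\delta)\le(1-\delta)D<x_0<D$. By Lemma A.4, $d_B\le\delta$ for $\gamma$ close to $1$. It remains to take $a$ close to $\bar a$ and $\delta$ small. ∎

## Appendix C Proofs for Section 5

### C.1 Proof of Proposition 5

Choose continuity points $0<a<b<\alpha$ of $\eta$ with $2D(\alpha-a)<K\alpha$. Define $M>2D$ by $2D(b-a)+M(\alpha-b)=K\alpha$, and put
$$G^*=2D\,\mathbf 1_{[a,b)}+M\mathbf 1_{[b,1)},\qquad x_0=\int\eta G^*.$$
As $b\uparrow\alpha$ we have $M\to\infty$, so we may assume $x_0>C$.

Fix $0<\nu<\min\{\eta(\alpha),\eta(b)-\eta(\alpha)\}$. Let $y=\eta-\nu\mathbf 1_{(0,\alpha)}$, $c_1=y(a)$ and $c_2=y(b)$. Then $y>c_1$ on $(0,a)$, $c_2<y<c_1$ on $(a,b)$, and $0<y<c_2$ on $(b,1)$.

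Let $U_0$ have slope $2c_1$ on $[0,D]$, slope $c_2$ on $[D,M-D]$ and slope zero afterwards. The unique maximizer $\chi(v)$ of $x\mapsto u_0(x)-vx$ is $0$ for $v>c_1$, is $2D$ for $c_2<v<c_1$, and is $M$ for $0<v<c_2$. Thus $G^*=\chi(y)$ almost everywhere. Every affordable $G\in\mathcal T$ satisfies
$$\int yG\le x_0-\nu K\alpha=\int yG^*.$$
Hence $G^*$ is the unique solution of Problem $\mathcal T$ for $U_0$.

The price of $\chi(\lambda\eta)$ is continuous and non-increasing in $\lambda$. It tends to $M\int\eta>x_0$ as $\lambda\downarrow0$. For $\lambda_0=c_1/\eta(a)$, this position vanishes exactly on $(0,a)$. It jumps to $M$ strictly later than $G^*$, because
$$\lambda_0\eta(b)-c_2=\nu\big(1-\eta(b)/\eta(a)\big)>0.$$
So it is strictly cheaper than $G^*$. The unique benchmark solution for $U_0$ is therefore $\chi(\lambda\eta)$ with some $\lambda<\lambda_0$. By continuity of $\eta$ at $a$, it has default probability $a'<a$.

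Now replace $U_0$ by its smoothings. Apply Lemma A.3 i) to $\mathcal T$ and to $\mathcal G$, and use the two uniqueness statements. By (3), any solutions $G_n$ satisfy $d(G_n)\to a$, while $d_B^n\to a'$. Since $a<\alpha$, Lemma A.2 shows that for large $n$, every solution has $z(G_n)=d(G_n)>d_B^n$. ∎

### C.2 Proof of Proposition 6

Throughout, let $s=(\alpha-a)/(1-a)\in(0,1)$.

**Part i).** For small $\delta>0$, define a market by
$$\eta(t)=\begin{cases}1+\delta(a-t),&t<a,\\[2pt] s\big(1+\delta(\tfrac{1+a}2-t)\big),&t\ge a.\end{cases}$$
Then $H(a)=\alpha-a$, with $\eta>1$ before $a$ and $\eta<1$ after $a$. Hence $H(t)\ge(\alpha-t)^+$ on $[0,1)$, with equality only at $t=a$.

Write $G(t)=\mu([0,t])$ for a measure $\mu$ on $[0,1)$. For $G\in\mathcal T$,
$$\int\eta G=\int H\,d\mu\ge\int(\alpha-t)^+\,\mu(dt)=\int_0^\alpha G\ge K\alpha.$$
For $x_0=K\alpha$, the only feasible position is therefore $\frac{K\alpha}{\alpha-a}\mathbf 1_{[a,1)}$, and it has $z=a$.

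Let $(a-\Delta(a))^+<t<a$. As $\delta\downarrow0$,
$$\Pi(t)\longrightarrow\widehat D(a-t)+(\alpha-a)J(s)<K\alpha.$$
By (2), $d_B\le t$ for small $\delta$.

**Part ii).** Let $G$ be a solution with $z(G)=a>d_B$. By Lemma A.1, $G_B\notin\mathcal T$. Rescale the market and $x_0$ so that $\eta(a-)=1$. Then $\eta>1$ on $(0,a)$ and $\eta\le1$ on $[a,1)$.

*Step 1: The shape of $G$.* If $G(\alpha)\le\widehat D$, then
$$K\alpha\le\widehat D(\alpha-a)<\widehat D(\alpha-d_B)\le\int_0^\alpha G_B,$$
which contradicts $G_B\notin\mathcal T$. So $G(\alpha)>\widehat D$. Lemma A.2 then gives $G\ge D$ on $[a,1)$.

*Step 2: Comparing the budgets.* Define
$$S=\int_a^1\eta(G-D),\qquad R=\int_a^\alpha(G-D),\qquad S_0=\int_a^1\eta\big(J(\eta)-D\big)=\kappa D\int_a^1\eta^{-\kappa}.$$
Since $d_B<a$, the benchmark multiplier satisfies $\lambda\le c$. Thus $G_B\ge J(\eta)$ on $[a,1)$ and $G_B\ge\widehat D$ on $(d_B,a)$. Both $G$ and $G_B$ have price $x_0$, so
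$$0<\widehat D(a-d_B)\le S-S_0.\tag{6}$$

*Step 3: A perturbation.* We scale down the surplus and use the proceeds to reduce default. For small $\varepsilon>0$, set
$$G_\varepsilon=\widehat D\,\mathbf 1_{[a-h,a)}+\big(D+(1-\varepsilon)(G-D)\big)\mathbf 1_{[a,1)},$$
where $h$ solves $\widehat D\int_{a-h}^a\eta=\varepsilon S$. Then $G_\varepsilon$ has price $x_0$, and $\widehat Dh=\varepsilon S+o(\varepsilon)$. Using $u(\widehat D)=c\widehat D$, we obtain
$$\int u(G_\varepsilon)-\int u(G)=\varepsilon\Big[cS-\int_a^1(G-D)^{1-\gamma}\Big]+o(\varepsilon).$$
The bracket is positive. Indeed, Hölder's inequality, (1) and (6) give
$$\int_a^1(G-D)^{1-\gamma}\le S^{1-\gamma}\Big(\int_a^1\eta^{-\kappa}\Big)^\gamma=cS^{1-\gamma}S_0^\gamma<cS.$$

The increasing rearrangement of $G_\varepsilon$ is affordable and has the same utility as $G_\varepsilon$. By optimality of $G$, it cannot belong to $\mathcal T$ for small $\varepsilon$. Since $G_\varepsilon(\alpha)>\widehat D$, the rearrangement only permutes values within $(0,\alpha)$. Its integral over $(0,\alpha)$ is therefore
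$$\int_0^\alpha G+\varepsilon(S-R)+o(\varepsilon).$$
It follows that the constraint binds at $G$ and that $S\le R$. In other words,
$$S\le R=K\alpha-D(\alpha-a).\tag{7}$$

*Step 4: A lower bound for $S_0$.* The function $\mathbf 1_{(0,\alpha)}-\eta$ is non-negative on $(a,\alpha)$ and negative on $[\alpha,1)$. Since $G$ is non-decreasing,
$$0\le R-S=\int_a^1\big(\mathbf 1_{(0,\alpha)}-\eta\big)(G-D)\le\big(G(\alpha)-D\big)\big(\alpha-a-H(a)\big).$$
So the average of $\eta$ over $[a,1)$ is at most $s$. As $\eta$ is not constant there, Jensen's inequality gives
$$S_0>\kappa D(1-a)s^{-\kappa}=(\alpha-a)\big(J(s)-D\big).$$
Combining this with (6) and (7) yields $a-d_B<\Delta(a)$.

If $K\le D$, then (7) gives $S\le Da$. Hence $x_0=DH(a)+S\le D(H(a)+a)<D\int\eta$.

**Part iii).** If $z(G)>d_B$, then $d_B<z(G)<\alpha$ and $G_B\notin\mathcal T$. Thus
$$\widehat D(\alpha-d_B)\le\int_0^\alpha G_B<K\alpha,$$
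which is the stated bound.

If $U$ is bounded, then $xU'(x)\le2(U(x)-U(x/2))\to0$ as $x\to\infty$. Equivalently, $sJ(s)\to0$ as $s\downarrow0$. Since $(\alpha-a)J(s)=(1-a)sJ(s)$, we obtain $\Delta(a)\to K\alpha/\widehat D$ as $a\uparrow\alpha$. Part i) completes the proof. ∎
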